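# Hard Word-Substitution Attacks on Fixed Recurrent Networks with One or Two Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

A word-substitution attack replaces some words of a document by synonyms in order to raise a classifier's output. Lei et al. gave a $1-1/e$ guarantee for greedy attacks on recurrent networks with one hidden unit, positive weights and a non-decreasing concave activation. We show how far efficient guarantees extend among networks of $d$ parallel units with a common recurrent weight $w$, evaluated in exact arithmetic. The network and its finite vocabulary are fixed, and the document is the input.

Let the activation $\phi$ be analytic, Lipschitz and polynomial-time computable, with $\inf|\phi'|=0$. If $|w|\sup|\phi'|\le1$, or if $d=1$ and $\phi$ is monotone, dynamic programming attains any fixed additive error. In every other case we construct a network, with efficiently computable real word scores, on which it is NP-hard to tell whether the best attack gains at least $1$ or almost nothing. One GELU neuron with 57 words and a single pair of synonyms is enough. So is the sum of two networks of the kind studied by Lei et al., for which we also give a piecewise-linear example with small integer scores.

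## 1 Introduction

A text classifier is vulnerable if exchanging a few words for synonyms changes its prediction. Finding such a change requires a search over exponentially many documents. Lei et al. [1] formulated this search as the maximization of a set function. They proved it NP-hard in general. They also showed that the function is submodular for a recurrent neural network (RNN) with one hidden unit, positive weights and a non-decreasing concave activation. Greedy search then obtains a $1-1/e$ fraction of the best possible gain [2].

Two questions lie between these results.

The first is whether the hardness applies to any one classifier. The reduction in [1] stores a Subset Sum instance in the word embeddings, so every instance has its own model. An attacker faces one model with one vocabulary, and only the document changes.

The second is whether the positive result extends. One would like to add a second unit, or to use a slightly non-monotone activation such as GELU, even at the price of a worse ratio or a different algorithm.

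We answer both questions for parallel units with a common recurrent weight $w$, in exact arithmetic. Our contributions are as follows.

We prove a dichotomy for a class of analytic activations that includes tanh, sigmoid, softplus, GELU and SiLU. Assuming P $\ne$ NP, some fixed network is hard to attack within constant additive error exactly when $|w|\sup|\phi'|>1$ and either $\phi$ is non-monotone or there are at least two units. On the hard networks, no polynomial-time attack guarantees even an inverse-polynomial fraction of the best gain.

We show that the restriction to one unit in [1] cannot be relaxed to two. This holds for uncoupled units that each satisfy every hypothesis of the RNN theorem of [1]. With a piecewise-linear activation, the word scores can be integers of absolute value at most 246.

Our main tool is a way to write long numbers into one neuron. A fixed finite vocabulary can add any sufficiently small number to a small stored value, with exponentially small error, using polynomially many words. This moves the hard instance from the model into the document.

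## 2 Related Work

The closest work is [1]. Liu et al. [3] later studied word-level attacks as set maximization under a partition matroid, and bounded local search through a submodularity index. The hardness statements in both papers let the objective vary with the instance.

Verification of ReLU networks is NP-complete [4], even with weights from a fixed finite set [5], when the network is part of the input. Bournez, Cohen, Cohen and Wurm [6] proved hardness at width 3 for discretely encoded inputs and at width 4 for inputs in an interval. Bournez, Cohen and Wurm [7] obtained a fixed universal ReLU block of width 4, and hardness at width 6 for activations such as tanh and GELU. We need one or two units with a single layer per step, and we identify the threshold on the recurrent weight. Our networks read a word at every step, whereas theirs receive all input at the start, so we do not settle the width-2 question of [6].

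The existence of *some* hard fixed network is expected from Turing completeness [8]. Such simulations use coupled units for storage and control. Our units do not communicate, and one unit can suffice.

Several ingredients have earlier sources. Rescaling an analytic germ by iterates of a contraction is a standard way to produce maps near the identity, as in Nakai [9]. Asaoka, Shinohara and Turaev [10] cancel germs in semigroups of interval maps, where inverses are unavailable. We need in addition a polynomial bound on word length and an efficient construction. The integer example uses a signed-digit variant of base-$3/2$ numeration [11]. The algorithms in Proposition 1 are routine state rounding and interval propagation (cf. [12]), included to complete the dichotomy.

## 3 Preliminary

**Input Structure.** A document is a list $\mathbf x=[x_1,\dots,x_T]$ of words from a finite vocabulary $\mathcal X$. Each word has a fixed, possibly empty, list of replacements. A *synonym pair* consists of two words, each of which is the only replacement of the other.

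**Embedding.** Each word has a score $\mathbf u(x)\in\mathbb R^d$, which combines its embedding, the input weights and the bias. Scores must be *efficiently computable*, meaning that they can be approximated within $2^{-r}$ in time polynomial in $r$.

**Classifier output.** For $w\in\mathbb Q$ and $\mathbf y\in\mathbb Q^d$, let
$$\mathbf h_0=\mathbf 0,\qquad \mathbf h_t=\phi\big(w\mathbf h_{t-1}+\mathbf u(x_t)\big),\qquad C(\mathbf x)=\mathbf y^\top\mathbf h_T,\tag{1}$$
where $\phi$ acts coordinatewise. For $d=1$ this is the RNN of [1].

**Definition 1.** An activation $\phi:\mathbb R\to\mathbb R$ is *admissible* if:

1. it is non-constant and real analytic;
2. $\sup|\phi'|<\infty$ and $\inf|\phi'|=0$;
3. for rational $z$, the value $\phi(z)$ can be approximated within $2^{-r}$ in time polynomial in $r$ and the bit length of $z$.

We write $\Lambda=|w|\sup|\phi'|$.

### 3.1 Problem Setup

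**Problem 1.** Fix a network (1), including its vocabulary and replacement lists. Given $\mathbf x$ and a budget $m$, replace at most $m$ words so that the resulting document $\mathbf x'$ maximizes the *gain* $C(\mathbf x')-C(\mathbf x)$.

The gain is the quantity to which the greedy bound of [2] applies. We write $G(\mathbf x)$ for the optimal gain when $m=T$.

## 4 Theoretical Analysis

We begin with the tractable cases. The proofs of the proposition, theorems and lemmas are in the appendix.

**Proposition 1.** Fix a network with an admissible activation. Problem 1 can be solved within additive error $\varepsilon$

1. in time polynomial in $T$ and $1/\varepsilon$, if $\Lambda\le1$;
2. in time polynomial in $T$ and $\log(1/\varepsilon)$, if $d=1$ and $\phi$ is monotone.

### 4.1 Hard Networks in All Remaining Cases

**Theorem 1.** Let $\phi$ be admissible and let $w$ be rational with $\Lambda>1$. Suppose that $\phi$ is non-monotone or $d\ge2$. Then there is a fixed network (1) with these $\phi,w,d$ for which it is NP-hard to distinguish
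$$G(\mathbf x)\ge1\qquad\text{from}\qquad G(\mathbf x)\le2^{-T^{1/17}}.\tag{2}$$

If $\phi$ is non-monotone, 57 words and one synonym pair suffice. Otherwise, 2402 words and two synonym pairs suffice. No other word has a replacement. If $d=2$, $w>0$ and $\phi$ is non-decreasing and concave, both output weights can be positive.

**Corollary 1.** Assume P $\ne$ NP, and fix an admissible $\phi$, a rational $w$ and $d\ge1$. Every network with these parameters admits a polynomial-time attack with additive error at most $1/2$ if and only if $\Lambda\le1$, or $d=1$ and $\phi$ is monotone. In all other cases, some network admits no polynomial-time attack that guarantees a $2^{-T^{1/18}}$ fraction of the optimal gain.

Indeed, an attack with either guarantee would decide (2) for large $T$, because its gain can be evaluated to $T$ bits in polynomial time. Table 1 lists some cases.

| Activation | One unit | Two or more units |
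|---|---|---|
| tanh, softplus, log-sigmoid | no hard network | $1$ |
| sigmoid | no hard network | $4$ |
| GELU | $\approx0.886$ | $\approx0.886$ |
| SiLU | $\approx0.909$ | $\approx0.909$ |

*Table 1: Assuming P $\ne$ NP, a network that is hard to attack within constant additive error exists exactly when $|w|$ exceeds the listed threshold.*

### 4.2 Two Concave Units with Integer Scores

Theorem 1 uses real scores that may be irrational. The next example shows that hardness also occurs with small integers.

**Theorem 2.** Let $\phi(z)=\min\{3z/2,\,2z/3\}$, $w=1$, $d=2$ and $\mathbf y=(1,1)$. There is a fixed vocabulary with two synonym pairs and scores in $\{-246,\dots,246\}^2$ for which (2) is NP-hard. Deciding whether $G(\mathbf x)\ge1$ for this network is NP-complete.

Each unit separately satisfies the hypotheses of [1, Theorem 2]. For one such unit, a replacement that lowers the score never helps and can be discarded. Our synonyms raise one unit's score and lower the other's, so this simplification is unavailable.

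**Remark 1.** The documents in our reductions have only $O(T^{1/15})$ replaceable positions, so the hardness persists when the budget is any fixed positive fraction of $T$. Their unattacked outputs converge to a constant $C_0$. It is therefore also NP-hard to decide whether an attack crosses the fixed decision threshold $C_0+1/2$.

**Remark 2.** These are worst-case results about the function defined by (1). Polynomially many bits of precision suffice to observe the gap. With a constant number of bits, a fixed network is a finite automaton and Problem 1 is easy. We make no claim about scores obtained by training.

## 5 Hard Documents via Programming a Neuron

We now describe the construction for Theorem 1. Implicit constants depend only on $\phi$ and $w$.

### 5.1 Documents as Programs

Put $\psi=w\phi$ and choose $z_0$ with $|\psi'(z_0)|>1$. For a rational $u_*$ close enough to $z_0-\psi(z_0)$, the analytic map
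$$\Psi(z)=\psi(\psi(z)+u_*)$$
has $\Psi'(z_0)>1$. Since $|\Psi'|\le\Lambda|\psi'|$, it is Lipschitz with constant $L=\Lambda^2$, and $\Psi'(z_1)<1$ for some $z_1$.

We may assume $z_0<z_1$. Indeed, replacing $\phi(z)$ by $-\phi(-z)$ and negating all scores and output weights preserves $C$, and it replaces $\Psi'(z)$ by $\Psi'(-z)$. If $w>0$ and $\phi$ is non-decreasing and concave, then $\Psi$ is concave and this replacement is not needed.

The analytic function $\Psi'-1$ therefore passes from positive to negative at some point $z_*$. On a small interval $I$ around $z_*$ we have $\Psi'>0$, and $\Psi''<0$ except possibly at $z_*$.

**Contraction and expansion.** Take a rational $e<z_*$ close to $z_*$, and put $\lambda=1/\Psi'(e)\in(0,1)$. There are $a>z_*$ and $\omega>z_*-e$ with
$$\Psi'(a)=\lambda,\qquad \Psi(e+\omega)-\Psi(e)=\omega.$$
The second equation has a solution because $\Psi(z)-z$ has a strict local maximum at $z_*$. As $e\uparrow z_*$, these solutions satisfy $a\to z_*$ and $\omega\to0$. We fix $e$ so that $[e-\omega,a+2L\omega]\subset I$.

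Write $F_z(v)=\Psi(z+v)-\Psi(z)$, and let $f=F_a$ and $g=F_e$. Both maps fix $0$, and both are increasing and concave on $[-\omega,2L\omega]$. On that interval,
$$f(v)\le\lambda v,\qquad g(v)\le v/\lambda,\qquad\text{and}\qquad g(\omega)=\omega.\tag{3}$$

**Two choice points.** If $\phi$ is monotone, then $\Psi$ is strictly increasing, and we put $q_0=e$ and $q_1=z_*$.

Otherwise $\Psi$ is not injective, so it has a local extremum $z_\dagger$, which is strict by analyticity. We take $q_0<z_\dagger<q_1$ nearby, with $q_0$ rational, $\Psi(q_0)=\Psi(q_1)$ and $\Psi'(q_0)\Psi'(q_1)<0$.

In both cases $\Psi'(q_0)$ and $\Psi'(q_1)$ are nonzero and distinct.

Each point chosen above is rational or is an isolated zero of a polynomial-time computable analytic function. Such a zero is efficiently computable [13]: it is a simple zero of some derivative, derivatives can be evaluated by finite differences, and bisection applies.

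**Programs.** An *instruction* $[\alpha,\beta]$ is the map $v\mapsto\Psi(\alpha+v)-\Psi(\beta)$. A *program* $Q$ is a list $[\alpha_1,\beta_1],\dots,[\alpha_J,\beta_J]$, applied in this order. We call the current value $v$ the *state*. The document of $Q$ has the $2J+1$ scores
$$\alpha_1,\ u_*,\ \alpha_2-\Psi(\beta_1),\ u_*,\ \dots,\ \alpha_J-\Psi(\beta_{J-1}),\ u_*,\ e-\Psi(\beta_J).\tag{4}$$
By induction, the pre-activation at position $2j-1$ is $\alpha_j$ plus the state after $j-1$ instructions, starting from $0$. Hence
$$h_T=\phi(e+Q(0)).$$

The vocabulary contains a filler word with score $u_*$, and one word for each pair (previous $\beta$ or none, next $\alpha$). We index these words by the names of the points, so distinct words may have equal scores.

### 5.2 Translation, Amplification and Choice

Replacing one word changes a pre-activation by one of finitely many amounts, but encoding Subset Sum requires exponentially fine additions. We obtain them from a long contraction followed by a long expansion. The composition converges as the lengths grow. One fixed word cancels its limiting value, and the remaining error serves as a small translation.

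**Lemma 1.** There are efficiently computable $\theta,\eta,p$ with the following property. For every large integer $\sigma$ and rational $\tau$ with $|\tau|\le2^{-\sigma}$, one can construct, in time polynomial in $\sigma$ and the bit length of $\tau$, a program $P_\tau$ of length exactly $\sigma^3$ such that
$$|P_\tau(v)-v-\tau|\le\sigma^4(v^2+4^{-\sigma})\qquad\text{for }|v|\le\sigma^{-4}.$$
It uses only the instructions $f$, $g$, $F_{z_*}$, $[a+\theta,a]$ and $[p-\eta,p]$.

The two fixed points of $g$ turn a small gap into a constant one.

**Lemma 2.** For large $\ell$ and rational $0<\delta\le2^{-\ell}$, one can compute $N=O(\log(1/\delta))$ in polynomial time such that $g^N$ maps $[\delta,\omega]$ into $[\omega-2^{-\ell},\omega]$, and $|g^N(v)|\le2^{-\ell}$ whenever $|v|\le2^{-\ell^2}\delta$.

A synonym will let the attacker choose between two multipliers. The next lemma turns these choices into a subset sum. Call $\mathbf b\in\{0,1\}^{2n}$ *legal* if each pair $(b_{2i-1},b_{2i})$ has unequal entries.

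**Lemma 3.** Let $\ell$ be large and $n\le\ell$. Let $k_0,\dots,k_n$ be integers of absolute value at most $2^{O(\ell)}$. Suppose that $|\rho_0|$, $|\rho_1|$ and $|\rho_0-\rho_1|$ lie between $2^{-O(\ell)}$ and $2^{O(\ell)}$. There are explicit $\tau_0,\dots,\tau_{2n}$ such that the recursion
$$\xi_0=\tau_0,\qquad \xi_j=\rho_{b_j}\xi_{j-1}+\tau_j$$
has the following properties for every $\mathbf b$.

1. All $|\tau_j|$ and $|\xi_j|$ are at most $2^{O(\ell^4)}$.
2. If $\mathbf b$ is legal, then $\xi_{2n}=k_0+\sum_{i=1}^nk_ib_{2i-1}$.
3. Otherwise $|\xi_{2n}|\ge1$. If the first pair with equal entries is $(b,b)$ and $0<\rho_b<\rho_{1-b}$, then $\xi_{2n}\le-1$.

To run this recursion, define the *switch*
$$S_{b,c}=f^\ell\circ[q_b,q_c]\circ g^{2\ell},\qquad b,c\in\{0,1\}.$$
It is *matched* if $\Psi(q_b)=\Psi(q_c)$. A matched switch fixes $0$ and has derivative $\rho_b=\lambda^{-\ell}\Psi'(q_b)$ there. These multipliers satisfy the hypothesis of Lemma 3. Put $\sigma=2\ell^5$ and $s=2^{-3\ell^5}$, and consider
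$$P_{s\tau_{2n}}\circ S_{b_{2n},c_{2n}}\circ\cdots\circ P_{s\tau_1}\circ S_{b_1,c_1}\circ P_{s\tau_0},\tag{5}$$
where each $s\tau_j$ is rounded to a rational within $4^{-\sigma}$.

**Lemma 4.** Let $\ell$ be large, and run (5) from $0$. If its first $j$ switches are matched, the state after $P_{s\tau_j}$ is within $2^{-2\ell^2}s$ of $s\xi_j$ and has absolute value at most $2^{-\sigma}$.

### 5.3 The Reduction

Subset Sum asks whether some subset of given positive integers $W_1,\dots,W_{n-1}$ sums to $W$. It is NP-complete [14]. Define
$$D(\mathbf b)=2\sum_{i<n}W_ib_{2i-1}+(2W+1)b_{2n-1}-2W.$$
Call $\mathbf b$ a *solution* if it is legal and $D(\mathbf b)=0$. By parity, a solution exists exactly for yes-instances. The legal vector $\mathbf b^\circ$ that selects only item $n$ has $D(\mathbf b^\circ)=1$. We use this near miss as the unattacked document, so that only a solution can improve on it noticeably.

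**Algorithm 1: Hard Document Construction**

1. Take $\ell$ to be the maximum of $n$, the bit lengths of the input numbers, and a large constant.
2. If $\phi$ is non-monotone, build (5) for one unit with the affine form $D$. Append a short program that folds the state at $z_\dagger$.
3. If $\phi$ is monotone, build (5) for two units with complementary switches and the affine forms $1+D$ and $1-D$.
4. Append the amplifier $g^N$ of Lemma 2.
5. Set the switches according to $\mathbf b^\circ$ and return the document (4).

Appendix A.6 specifies steps 2–4 and proves correctness.

## 6 Conclusion

For parallel recurrent units with a common weight and an admissible activation, we determined when every fixed network can be attacked efficiently within constant additive error, assuming P $\ne$ NP. When $\Lambda>1$, the one-unit guarantee of Lei et al. extends neither to two units nor to a non-monotone admissible activation, for any constant ratio and any polynomial-time algorithm. Our scores satisfy finitely many exact equations. We do not know whether hardness persists on an open set of scores.

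## References

[1] Q. Lei, L. Wu, P.-Y. Chen, A. G. Dimakis, I. S. Dhillon, and M. Witbrock, "Discrete adversarial attacks and submodular optimization with applications to text classification," arXiv:1812.00151, 2018.

[2] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions—I," *Mathematical Programming*, vol. 14, 1978.

[3] S. Liu, N. Lu, C. Chen, and K. Tang, "Efficient combinatorial optimization for word-level adversarial textual attack," arXiv:2109.02229, 2021.

[4] G. Katz, C. Barrett, D. Dill, K. Julian, and M. Kochenderfer, "Reluplex: An efficient SMT solver for verifying deep neural networks," *CAV*, 2017.

[5] M. Sälzer and M. Lange, "Reachability is NP-complete even for the simplest neural networks," arXiv:2108.13179, 2021.

[6] O. Bournez, J. Cohen, L. Cohen, and A. Wurm, "Fractal gadgets for neural networks: The complexity of the narrow regime," arXiv:2610.06092, 2026.

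[7] O. Bournez, J. Cohen, and A. Wurm, "Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification," arXiv:2611.02840, 2026.

[8] H. T. Siegelmann and E. D. Sontag, "On the computational power of neural nets," *Journal of Computer and System Sciences*, vol. 50, 1995.

[9] I. Nakai, "Separatrices for non solvable dynamics on $\mathbb C,0$," *Annales de l'Institut Fourier*, vol. 44, 1994.

[10] M. Asaoka, K. Shinohara, and D. Turaev, "Degenerate behavior in non-hyperbolic semigroup actions on the interval: Fast growth of periodic points and universal dynamics," arXiv:1506.07279, 2015.

[11] S. Akiyama, C. Frougny, and J. Sakarovitch, "Powers of rationals modulo 1 and rational base number systems," *Israel Journal of Mathematics*, vol. 168, 2008.

[12] R. Jia, A. Raghunathan, K. Göksel, and P. Liang, "Certified robustness to adversarial word substitutions," arXiv:1909.00986, 2019.

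[13] K.-I. Ko and H. Friedman, "Computational complexity of real functions," *Theoretical Computer Science*, vol. 20, 1982.

[14] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

[15] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed. Princeton University Press, 2006.

## Appendix A: Proofs

We use Koenigs' theorem [15, Theorem 8.2]. If $F$ is holomorphic near $0$, $F(0)=0$ and $|F'(0)|\notin\{0,1\}$, then there is a unique holomorphic germ $A$ with $A(0)=0$, $A'(0)=1$ and $A\circ F=F'(0)A$. By uniqueness, $A$ is real on the real axis whenever $F$ is.

### A.1 Proof of Proposition 1

Both algorithms store attacked prefixes, grouped by their length $t$ and their number $j\le m$ of replacements. They extend each stored prefix by every permitted word, and then discard some of the results. The hidden state of a prefix can be evaluated within $\varepsilon'$ in time polynomial in $T$ and $\log(1/\varepsilon')$.

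Suppose $\Lambda\le1$. Every update is 1-Lipschitz in the maximum norm, and $\|\mathbf h_t\|_\infty=O(t)$. For each $(t,j)$, place the approximate states in a grid of side $\varepsilon'$ and keep one prefix per cell. This keeps $O((T/\varepsilon')^d)$ prefixes. By induction, the state of every feasible prefix is within $3t\varepsilon'$ of that of a stored prefix with the same $(t,j)$. Take $\varepsilon'$ to be a small constant times $\varepsilon/T$, and return the best stored document.

Suppose $d=1$ and $\phi$ is monotone. Every update is then monotone in $h$. So the largest and smallest states at $(t,j)$ arise from largest or smallest states at $(t-1,j)$ or $(t-1,j-1)$, and it suffices to keep two prefixes. Comparing within $\varepsilon'$ causes a final error of $O(T\max\{1,\Lambda\}^T\varepsilon')$. Thus $O(T+\log(1/\varepsilon))$ bits suffice. ∎

### A.2 Proof of Lemma 1

**Step 1: small translations of both signs.** Let $A$ and $B$ be the Koenigs maps of $f$ and $g$, and write
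$$H(\zeta)=B(A^{-1}(\zeta))=\zeta+\kappa\zeta^2+O(\zeta^3).$$
Then
$$(A\circ g\circ f\circ A^{-1})(\zeta)=H^{-1}\big(\lambda^{-1}H(\lambda\zeta)\big)=\zeta-\kappa(1-\lambda)\zeta^2+O(\zeta^3).$$
Since $(g\circ f)'(0)=A'(0)=1$, this conjugation preserves the quadratic coefficient. We have
$$(g\circ f)''(0)=\lambda^2\Psi''(e)+\lambda^{-1}\Psi''(a)<0,$$
so $\kappa>0$. It follows that
$$H_j(\zeta):=\big(B\circ(g\circ f)^j\circ A^{-1}\big)(\zeta)=\zeta+\kappa_j\zeta^2+O(\zeta^3),\qquad\kappa_j=\kappa\big(1-j(1-\lambda)\big).$$
Fix $j_+=0$ and an integer $j_->1/(1-\lambda)$. Then $\kappa_{j_+}>0>\kappa_{j_-}$.

For these two values of $j$, put $E_{N,j}=g^N\circ(g\circ f)^j\circ f^N$, and let $E=B^{-1}\circ A$. On a small complex disc independent of $N$,
$$\begin{aligned}E_{N,j}(v)&=B^{-1}\big(\lambda^{-N}H_j(\lambda^NA(v))\big)\\&=E(v)+\kappa_j\lambda^NA(v)^2\,(B^{-1})'(A(v))+O(\lambda^{2N}).\end{aligned}\tag{6}$$
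The linearizations apply at every intermediate point, because $|\lambda^{-i}H_j(\lambda^NA(v))|\le2|A(v)|$ for $0\le i\le N$. On a smaller disc, Cauchy's estimates give $E_{N,j}'=E'+O(\lambda^N)$ and $E_{N,j}''=O(1)$.

Fix a rational $\theta\ne0$ in the interior of that disc. We have $E'(0)=1$, and $\Psi'$ takes all values near $1$ on $I$. So for small enough $\theta$ there is $p\in I$ with $\Psi'(p)E'(\theta)=1$. Put $\eta=E(\theta)$. The sequences $E_{N,0}(\theta)$ and $E_{N,0}'(\theta)$ converge exponentially fast, so $\eta$, $E'(\theta)$ and $p$ are efficiently computable.

Define
$$K_N^\pm(v)=F_p\big(E_{N,j_\pm}(v+\theta)-\eta\big).$$
This is a program of length $2N+O(1)$. It begins with $[a+\theta,a]$, ends with $[p-\eta,p]$, and otherwise uses $f$ and $g$. By (6), there are constants $c_\pm>0$ with
$$t_N^\pm:=K_N^\pm(0)=\pm c_\pm\lambda^N\big(1+O(\lambda^N)\big).$$
Moreover $(K_N^\pm)'(0)=1+O(\lambda^N)$, and the second derivatives are uniformly bounded near $0$. Taylor's theorem gives, on a fixed neighborhood of $0$,
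$$K_N^\pm(v)=v+t_N^\pm+O(v^2+\lambda^{2N}).\tag{7}$$

**Step 2: arbitrary translations.** Start with the remainder $R=\tau$. Choose a $t_N^\pm$ with the sign of $R$ and with $\lambda|R|/4\le|t_N^\pm|\le|R|$. Append $K_N^\pm$ and subtract $t_N^\pm$ from $R$. Repeat until $|R|\le4^{-\sigma}$.

A suitable $N$ exists because the ratios of consecutive $t_N^\pm$ tend to $\lambda$. All tests can be made with constant-factor slack, so approximations to $O(\sigma)$ bits suffice. There are $O(\sigma)$ rounds, each with $N=O(\sigma)$, so the total length is $O(\sigma^2)$. Pad it to $\sigma^3$ with copies of $F_{z_*}(v)=v+O(v^2)$.

There are at most $\sigma^3$ pieces, and the partial sums of their intended translations lie between $0$ and $\tau$. By (7), a piece with input $v'$ deviates from its intended translation by $O(v'^2+4^{-\sigma})$.

Start from $|v|\le\sigma^{-4}$. As long as all inputs have absolute value at most $2(|v|+2^{-\sigma})$, the accumulated deviation is
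$$O\big(\sigma^3(v^2+4^{-\sigma})\big),$$
which is at most $|v|+2^{-\sigma}$ for large $\sigma$. The next input therefore obeys the same bound, and by induction the estimate holds throughout. Adding the final remainder proves the lemma. ∎

### A.3 Proof of Lemma 2

By linearization of $g$, there is a constant $c_0\in(0,\omega/2)$ such that
$$\tfrac12\le\frac{g^N(v)}{\lambda^{-N}v}\le2\qquad\text{whenever }0<\lambda^{-N}|v|\le c_0.\tag{8}$$
Choose $N_1$ with $\lambda^2c_0\le\lambda^{-N_1}\delta\le c_0$, and put $c_1=\lambda^2c_0/2$. Then $g^{N_1}$ maps $[\delta,\omega]$ into $[c_1,\omega]$.

Concavity, $g'(0)>1$ and $g(\omega)=\omega$ imply $g(v)>v$ on $(0,\omega)$. On $[c_1,\omega]$, concavity also gives
$$\omega-g(v)\le\nu(\omega-v),\qquad\nu=\frac{\omega-g(c_1)}{\omega-c_1}<1.$$
So $N_2=O(\ell)$ further iterations reach $[\omega-2^{-\ell},\omega]$. Set $N=N_1+N_2$.

If $|v|\le2^{-\ell^2}\delta$, then $\lambda^{-N}|v|\le c_02^{O(\ell)-\ell^2}$. Now (8) gives $|g^N(v)|\le2^{-\ell}$. ∎

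### A.4 Proof of Lemma 3

Put
$$\rho=\rho_0\rho_1,\qquad M_i=2^{(n+1-i)\ell^3},\qquad\gamma_i=\frac{\rho^{i-n}k_i}{\rho_0-\rho_1}.$$
Start from $0$. For $i=1,\dots,n$, with $(b,b')=(b_{2i-1},b_{2i})$, apply
$$\begin{aligned}\xi\ \mapsto\ &\rho_{b'}\big(\rho_b(\xi+M_i)+\gamma_i\big)-\rho M_i-\rho_1\gamma_i\\ =\ &\rho_b\rho_{b'}\xi+(\rho_b\rho_{b'}-\rho)M_i+(\rho_{b'}-\rho_1)\gamma_i.\end{aligned}$$
Finally add $k_0$. Merging consecutive additions defines the $\tau_j$, which do not depend on $\mathbf b$. Property 1 is immediate.

The pair $(0,1)$ acts as $\xi\mapsto\rho\xi$, and the pair $(1,0)$ acts as $\xi\mapsto\rho\xi+\rho^{i-n}k_i$. This proves property 2.

Let pair $i$ be the first with equal entries $(b,b)$. Its $M_i$ term contributes $\rho_b(\rho_b-\rho_{1-b})M_i$, times the product of the later multipliers, to $\xi_{2n}$. This contribution has absolute value at least $2^{-O(\ell^2)}M_i$. The terms with $M_1,\dots,M_{i-1}$ vanish, and all remaining terms total at most $2^{O(\ell^2)}M_{i+1}$ in absolute value, where $M_{n+1}=1$.

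Since $M_i/M_{i+1}=2^{\ell^3}$, the $M_i$ term dominates. It is negative when $0<\rho_b<\rho_{1-b}$. This proves property 3. ∎

### A.5 Proof of Lemma 4

A matched switch is a composition of $3\ell+1$ maps that fix $0$ and have bounded first and second derivatives near $0$. Hence
$$|S_{b,c}(v)-\rho_bv|\le2^{O(\ell)}v^2\qquad\text{for }|v|\le2^{-\sigma}.$$
By Lemma 3, all $|s\tau_j|$ and $|s\xi_j|$ are at most $2^{-\sigma}/2$.

Let $\varepsilon_j$ be the absolute error after $P_{s\tau_j}$. Lemma 1 gives $\varepsilon_0\le2^{O(\ell)}4^{-\sigma}$. While $\varepsilon_{j-1}\le2^{-\sigma}/2$, Lemma 1 and the switch estimate give
$$\varepsilon_j\le2^{O(\ell)}(\varepsilon_{j-1}+4^{-\sigma}).$$
Since $j\le2\ell$, we obtain $\varepsilon_j\le2^{O(\ell^2)}4^{-\sigma}=2^{O(\ell^2)-\ell^5}s$. This closes the induction and proves both claims. ∎

### A.6 Proof of Theorem 1

Additional units can be given output weight $0$. It therefore suffices to treat one non-monotone unit and two monotone units.

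**Case 1: one non-monotone unit.** Here $\Psi(q_0)=\Psi(q_1)$, so every switch is matched, and we fix all $c_j=0$. The only word of the document that depends on $b_j$ has score $q_{b_j}-\Psi(e)$. Its two versions form the synonym pair. Attacks thus correspond exactly to vectors $\mathbf b\in\{0,1\}^{2n}$.

Apply Lemma 3 to the affine form $D$, and let $v$ be the state after (5). By Lemmas 3 and 4,
$$|v|\le2^{-2\ell^2}s\ \text{ for solutions},\qquad s/2\le|v|\le2^{-\sigma}\ \text{ for all other }\mathbf b.$$

The leading term of $F_{z_\dagger}$ has even degree $2r$. If its coefficient is negative, follow $F_{z_\dagger}$ by whichever of $[q_0,q_0]$ and $[q_1,q_0]$ has negative derivative at $0$. In either case we obtain a *fold*
$$\Phi(v)=\kappa'v^{2r}(1+O(v)),\qquad\kappa'>0.$$
Put $\delta=2^{-\ell}s^{2r}$. For large $\ell$, solutions have $|\Phi(v)|\le2^{-\ell^2}\delta$, and all other vectors have $\Phi(v)\in[\delta,\omega]$.

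Append $\Phi$ and the amplifier of Lemma 2. Then $h_T=\phi(e)+O(2^{-\ell})$ for solutions. For all other vectors, including $\mathbf b^\circ$, we have $h_T=\phi(e+\omega)+O(2^{-\ell})$. These two constants differ, because $\Psi(e)\ne\Psi(e+\omega)$. Fix an integer output weight $y$ with
$$y\big(\phi(e)-\phi(e+\omega)\big)\ge2.$$
The optimal gain is at least $1$ for a yes-instance and $O(2^{-\ell})$ for a no-instance.

The possible values of $\alpha$ are $z_*,a,a+\theta,e,p-\eta,q_0,q_1,z_\dagger$. The previous $\beta$ is absent or is one of $z_*,a,e,p,q_0,z_\dagger$. With the filler, this gives $8\cdot7+1=57$ words.

**Case 2: two monotone units.** Now every program is an increasing map of $\mathbb R$, both multipliers are positive, and $0<q_1-q_0<\omega$.

Unit 1 uses the switches $S_{b_j,c_j}$, with Lemma 3 applied to $(\rho_0,\rho_1)$ and the form $1+D$. Unit 2 uses $S_{1-b_j,1-c_j}$, with Lemma 3 applied to $(\rho_1,\rho_0)$ and the form $1-D$. All translation programs have the same length, so the switches of the two units are aligned. The two synonym pairs have the scores
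$$\big(q_b-\Psi(e),\ q_{1-b}-\Psi(e)\big)\qquad\text{and}\qquad\big(a-\Psi(q_c),\ a-\Psi(q_{1-c})\big).$$
The attacker chooses $\mathbf b$ and $\mathbf c$ independently. The original document has $\mathbf b=\mathbf c=\mathbf b^\circ$. Each unit uses seven names for $\alpha$ and seven options for the previous $\beta$, so $49^2+1=2402$ words suffice.

Put $\delta=s/2$, and let $v_1,v_2$ be the two states after (5). We claim:

- **(a)** Every attack has $v_1,v_2\le\omega$.
- **(b)** If $\mathbf b=\mathbf c$ is a solution, then $v_1,v_2\ge\delta$.
- **(c)** Every other attack has $\min\{v_1,v_2\}\le2^{-\ell^2}\delta$.
- **(d)** The original document has $v_1\ge\delta$ and $|v_2|\le2^{-\ell^2}\delta$.

When $\mathbf b=\mathbf c$, all four follow from Lemmas 3 and 4. The two values of $\xi_{2n}$ are $(1,1)$ for a solution and $(2,0)$ for $\mathbf b^\circ$. A legal non-solution has $\min\{1+D,1-D\}\le0$. For an illegal vector, the first equal pair repeats the smaller multiplier in one of the units, and that unit has $\xi_{2n}\le-1$.

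It remains to prove (a) and (c) when $\mathbf b\ne\mathbf c$. For any constant $K>0$ and large $\ell$, Lemma 1 shows that every translation program $P$ in (5) satisfies
$$P(K\lambda^\ell)\le\omega,\qquad P(-K\lambda^\ell)\le-K\lambda^\ell/2.\tag{9}$$

For (a), suppose a state is at most $\omega$ on entering a switch, as it is at the first switch. It remains at most $\omega$ after $g^{2\ell}$. After the middle instruction it is at most
$$\Psi(q_1+\omega)-\Psi(q_0)\le2L\omega.$$
By (3), it is at most $2L\omega\lambda^\ell$ after $f^\ell$. By (9), it is at most $\omega$ after the next translation. Induction proves (a).

For (c), define the positive constant
$$\Delta=\min\Big\{\omega,\ \tfrac12\big(\Psi(q_1)-\Psi(q_0)\big),\ \Psi(q_0)-\Psi(q_1-\omega)\Big\}.$$
Say that a unit *fails* at a switch if its state after the middle instruction is at most $-\Delta$. At the first switch with $b_j\ne c_j$, one unit executes $[q_0,q_1]$. By Lemma 4, the input to this instruction has absolute value at most $L^{2\ell}2^{-\sigma}=o(1)$. So this unit fails.

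After a failure, (3) bounds the state above by $-\Delta\lambda^\ell$ at the end of the switch. By (9), it is at most $-\Delta\lambda^\ell/2$ after the next translation. If another switch follows, then (3) and monotonicity bound the state after $g^{2\ell}$ above by
$$-\min\{\omega,\ \Delta\lambda^{-\ell}/2\}=-\omega.$$
Whatever the attacker chooses, the middle instruction then returns at most $\Psi(q_1-\omega)-\Psi(q_0)\le-\Delta$. The unit thus fails at every later switch and ends with a negative state. This proves (c).

Append the amplifier to both units. Fix an integer $y$ such that $\chi(v)=y\phi(e+v)$ is increasing and $\chi(\omega)-\chi(0)\ge2$, and let $\mathbf y=(y,y)$. By (a)–(d), Lemma 2 and monotonicity:

- the original output is $\chi(\omega)+\chi(0)+O(2^{-\ell})$;
- a solution gives the output $2\chi(\omega)+O(2^{-\ell})$;
- every other attack gives at most $\chi(\omega)+\chi(0)+O(2^{-\ell})$.

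Again the optimal gain is at least $1$ for a yes-instance and $O(2^{-\ell})$ for a no-instance. If $w>0$ and $\phi$ is non-decreasing and concave, no sign change was made in Section 5.1, and $y>0$.

**Size of the reduction.** The $\tau_j$ are given by explicit formulas in the input and in fixed efficiently computable constants. They can be evaluated to the required precision in polynomial time. In both cases,
$$T=O(n\sigma^3+n\ell+\ell^5)=O(\ell^{16}).$$
Hence Algorithm 1 runs in polynomial time, and for large $\ell$ the gain $O(2^{-\ell})$ of a no-instance is at most $2^{-T^{1/17}}$. ∎

### A.7 Proof of Theorem 2

Take $\Psi=\phi$ and omit the filler words from (4). Set
$$e=q_0=-2,\qquad a=q_1=2,\qquad\lambda=\tfrac23,\qquad\omega=5,\qquad L=\tfrac32.$$
The maps $f$ and $g$ are increasing and concave on $\mathbb R$. On $[-2,2]$ they equal $2v/3$ and $3v/2$, respectively, and $g(5)=5$. Thus (3) and (8) hold, and so does Lemma 2. We also have $0<q_1-q_0<\omega$, and $\Psi$ is affine near $q_0$ and near $q_1$, with distinct positive slopes.

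Lemma 4 and Case 2 above therefore apply once we supply translation programs of a common length $O(\sigma^3)$ that meet the error bound of Lemma 1.

Let $J=2\sigma$, and round $\tau$ so that $R_J:=16\tau$ lies in $2^{-J}\mathbb Z$. The rounding error is below $4^{-\sigma}$, and $|R_J|\le1$. For $j=J,\dots,1$, suppose that
$$R_j\in2^{-j}\mathbb Z,\qquad|R_j|\le(3/2)^{j+1}.$$
Choose an integer $t_j\equiv2^jR_j\pmod2$ within distance $1$ of $(2/3)^jR_j$. Then $|t_j|\le2$. The remainder $R_{j-1}=R_j-t_j(3/2)^j$ lies in $2^{-(j-1)}\mathbb Z$ and has absolute value at most $(3/2)^j$, so the induction continues. With $t_0=R_0$, we obtain
$$16\tau=\sum_{j=0}^Jt_j(3/2)^j,\qquad t_j\in\{-2,\dots,2\}.$$

Apply the instructions $[a+t_j/16,a]$ for $j=0,\dots,J$, followed by $g^{J+1}$. For $|v|\le1$, all arguments of $f$ and $g$ remain in $[-2,2]$. The first phase produces $(2/3)^{J+1}(v+\tau)$, and the second produces $v+\tau$. These programs have the common length $2J+2$ and meet the required bound.

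In Case 2 we can take $y=1$, since $\phi(e+\omega)-\phi(e)=5$. Every score is a multiple of $1/48$ with absolute value at most $2+\frac18+3=\frac{41}8$. Because $\phi$ is positively homogeneous, multiplying all scores by $48$ multiplies all hidden states and gains by $48$. The scores become integers of absolute value at most $246$, and (2) remains NP-hard.

Finally, the hidden states are rationals with $O(T)$ bits. An attack with gain at least $1$ can therefore be verified exactly in polynomial time, which gives NP-completeness. ∎
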